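# A Poly(log log m) Approximation for the Number of Paths in Undirected Multi-Path Routing with Near-Optimal Congestion

Claude

*Autonomous unpublished manuscript*

Abstract— **Mirrokni, Thottan, Uzunalioglu and Paul showed that $k$ demands in a network with $m$ edges can be routed with minimum congestion on $k+m$ paths. This is within a factor 2 of the fewest paths when $k\ge m$, but the factor $1+m/k$ is large when demands are few. We show that in undirected networks a small allowance in congestion removes almost all of this loss. For arbitrary capacities and demands and any $\varepsilon\in(0,1]$, a randomized polynomial time algorithm finds a routing with at most $1+\varepsilon$ times the minimum congestion. It uses at most $k+m$ paths, and at most $O(\varepsilon^{-2}\log^3(\varepsilon^{-1}\log m))$ times as many as any minimum-congestion routing. For fixed $\varepsilon$ this factor is $O((\log\log m)^3)$, whereas randomized rounding gives $O(\log m)$. The exponent 3 cannot be lowered below 1 unless NP has randomized quasi-polynomial time algorithms.**

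## I. Introduction

Splitting a demand over several paths balances the load on a network, but each path must be set up and monitored. A planner therefore wants low congestion and few paths at once. The *SimPol* algorithm of Mirrokni et al. [1] attains minimum congestion with at most $k+m$ paths. Every demand needs a path, so this is a $(1+m/k)$-approximation for the number of paths.

### A. Problem Motivation

The bound $k+m$ does not adapt to the instance. A few demands in a large network may need only a few paths, and yet the guarantee allows $m$ more. Approximation for a small number of demands is left open in [1]. If congestion may grow by a factor $1+\varepsilon$, the best general guarantee we know of is $O(\varepsilon^{-2}\log m)$. It follows from randomized rounding [2] of the linear program in Section III.

**Contributions of our work:** For undirected networks and congestion within $1+\varepsilon$ of optimal, we replace the factor $\log m$ by $\log^3(\varepsilon^{-1}\log m)$ (Theorem 3.1). For fixed $\varepsilon$ this is an exponential improvement. It holds for every $k$, and demands may exceed capacities. The main step is a rounding theorem for unit demands. It puts almost all of them on single paths, at the cost of a factor $1+O(\varepsilon)$ in the load and an additive term that is poly$(\log\log m)$ for fixed $\varepsilon$ (Theorem 3.2). A known hardness result shows that a power of $\log\log m$ is unavoidable (Theorem 2.1).

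Section II defines the problem and reviews related work. Section III gives the framework, and Section IV proves the rounding theorem. Sections V and VI discuss the result and conclude. Two lemmas are proved in the Appendix.

## II. Problem Formulation

We are given a connected undirected network $G=(V,E)$ with $n$ nodes, $m\ge4$ edges and capacities $c_e>0$. There are $k$ demands $(s_j,t_j,d_j)$ with $s_j\ne t_j$ and $d_j>0$. A *routing* splits each $d_j$ among $s_j$–$t_j$ paths. The *load* of an edge is the total flow on it, and the *congestion* is the largest ratio of load to capacity.

Let $C^*$ be the minimum congestion. For $C\ge C^*$, let $p(C)$ be the fewest paths in a routing of congestion at most $C$. As in [1], an $(\alpha,\beta)$-approximation for *MinCon* returns a routing of congestion at most $\alpha C^*$ with at most $\beta\,p(C^*)$ paths. The symbol $\log$ denotes the base 2 logarithm.

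### A. Complexity Issues and Related Work

The following bound is a direct consequence of the work of Andrews et al. [3]. Chalermsook et al. [4] prove the analogous bound for integral concurrent flow.

**Theorem 2.1:** Unless NP has randomized quasi-polynomial time algorithms, *MinCon* has no randomized polynomial time $(\alpha,\beta)$-approximation with $\alpha\beta=o(\log\log n/\log\log\log n)$.

*Proof:* By [3], for some $g=\Theta(\log\log n/\log\log\log n)$, it is hard under this assumption to distinguish two cases. In the first, $k$ given pairs have edge-disjoint paths. In the second, only an $o(1)$ fraction of them can be connected with at most $g$ paths per edge.

Use unit capacities and demands, and add a pendant edge with a unit demand of its own. In the first case $C^*=1$ and $p(1)=k+1$. In an $(\alpha,\beta)$-approximate routing, at least half the demands use at most $2\beta$ paths. Each of these has a path carrying at least $1/(2\beta)$. These paths connect at least $(k-1)/2$ of the given pairs, with at most $2\alpha\beta\le g$ paths per edge. This distinguishes the cases. ∎

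Flows with a limited number of paths are studied in [5]–[8]. Much stronger rounding is possible when all demands share a source [9], [10]. For general demands, randomized rounding [2] gives load $(1+\varepsilon)f_e+O(\varepsilon^{-1}\log m)$ from a fractional routing of unit demands with load $f_e$. Andrews [11] and Chuzhoy [12] connect a $1/\mathrm{polylog}\,n$ fraction of the optimal number of pairs with poly$(\log\log n)$ and constant congestion, respectively. Chalermsook et al. [4] serve all pairs with constant congestion, but lose a polylogarithmic factor in throughput.

We use [4] and [12] only on a small residual demand, where their losses are affordable. We also borrow from [4], [11], [12] the ideas of treating sets with small boundary separately and of using well-linked sets as routers.

## III. Polynomial Time Framework

Fix $C\ge C^*$ and scale the capacities so that $C=1$. Write $p=p(C)$. A *level* is a power of two obtained by rounding down a capacity or a demand. For a level $b$, let $G_b$ consist of the edges with $c_e\ge b$. We use the following refinement of the *edge-demand* LP of [1], with one commodity for each demand $j$ and level $b\le d_j$:

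$$\text{Minimize}\quad \sum_{j,b}x_{jb}/b \tag{1}$$

subject to $\sum_bx_{jb}=d_j$ for all $j$ and $\sum_{j,b}X^{jb}_e\le c_e$ for all $e$. Here $X^{jb}$ is an $s_j$–$t_j$ flow of value $x_{jb}\ge0$ in $G_b$. Rounding geometric size classes separately is a standard device [13].

Let $L=\lceil L_0\,\varepsilon^{-1}\log m\rceil$, where $L_0$ is a large absolute constant. Let $D\ge4$ be the additive term of Theorem 3.2 below, and put $\delta=\varepsilon/D$. The framework has four steps.

- **Initial flow:** Solve (1).
- **Units:** Replace commodity $(j,b)$ by $\lfloor x_{jb}/(\delta b)\rfloor$ demands of size $\delta b$.
- **Rounding:** For each $b$, apply Theorem 3.2 in $G_b$ with $\delta b$ as the unit. Then scale the flow of each demand $j$ up to $d_j$.
- **Path selection:** As in [1], find a basic optimal solution of the minimum-congestion LP restricted to the resulting paths.

**Theorem 3.1:** Given an undirected network, $C\ge C^*$ and $\varepsilon\in(0,1]$, a randomized polynomial time algorithm finds, with high probability, a routing of congestion at most $(1+\varepsilon)C$ with at most

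$$\min\Big\{k+m,\ \ O\big(\varepsilon^{-2}\log^3(\varepsilon^{-1}\log m)\big)\cdot p(C)\Big\}$$

paths. In particular, for fixed $\varepsilon$, *MinCon* has a randomized $(1+\varepsilon,\,O((\log\log m)^3))$-approximation.

**Theorem 3.2:** Let $1/m\le\varepsilon\le1$. Suppose $K\le mL^4$ unit demands have a fractional routing with loads $f_e$ in an undirected graph with at most $m$ edges. In randomized polynomial time one can find, with high probability, a routing with at most $2K$ paths and loads at most

$$(1+O(\varepsilon))f_e+D,\qquad D=O(\varepsilon^{-1}\log^3L).$$

All but at most $K/L$ of the demands use a single path.

*Proof of Theorem 3.1:* If $k\ge m$ or $\varepsilon<1/m$, the $k+m$ paths of *SimPol* already meet the bound. Assume otherwise, so that $p\le2m$.

Take a routing with $p$ paths. For each path, take the minimum of its demand and its smallest capacity, and round it down to a level $b$. The path lies in $G_b$ and carries less than $2b$. So (1) has value at most $2p$, and there are at most $2p/\delta\le mL^4$ units. Rounding uses at most $4p/\delta=O(\varepsilon^{-2}\log^3L)\,p$ paths.

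An edge $e$ belongs to $G_b$ only for $b\le c_e$. Its load before scaling is therefore at most

$$(1+O(\varepsilon))c_e+\sum_{b\le c_e}\delta bD\le(1+O(\varepsilon))c_e .$$

Demand $j$ loses at most $\sum_{b\le d_j}\delta b\le2\delta d_j$ when units are formed. Scaling thus costs a factor at most $1/(1-2\delta)=1+O(\varepsilon)$.

The last LP has $k+m$ constraints. It leaves at most $k+m$ of the paths and does not raise the congestion. Finally, divide $\varepsilon$ by a suitable constant. ∎

## IV. Rounding Unit Demands

This section proves Theorem 3.2. Each demand chooses one of $L$ candidate paths, and a small family of tests detects overload. Where a test fails, some paths jump over the troubled place. We choose the jumps so that their total demand is far below the capacity of every cut. They can then be routed on spare capacity.

### A. Tools

Put $\Lambda=L^\gamma$, where $\gamma\ge10$ is the absolute integer constant of Lemma 4.2. The constant $L_0$ is chosen after $\gamma$. All graphs, integer capacities and path families below have size $(mL)^{O(1)}$. So we may assume that $L$ exceeds $1/\varepsilon$ and each term of order $\log(mL)$ that occurs. Randomized subroutines are run with failure probability small enough for a union bound.

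We use the Chernoff bound $\Pr[X\ge(1+\eta)\mathbb EX+t]\le(1+\eta)^{-t}$ for sums of independent 0–1 variables. We also use five published results. In each, $n$ is the number of vertices, and capacities are polynomially bounded integers.

**(T1)** [14]–[16]. For a connected undirected capacitated graph, one can compute a tree of height $O(\log n)$ whose leaves are the vertices. Each tree edge has the capacity of the graph cut it defines. Demands with congestion $x$ in the tree can be routed fractionally in the graph with congestion $O(x\log^4n)$. For us, the tree has diameter at most $L$ and the loss is at most $L^4$.

**(T2)** [17], [18]. Suppose each bad event on independent variables shares variables with at most $d$ others and has probability at most $x(1-x)^d$, where $x\le1/2$. The Moser–Tardos algorithm efficiently finds an assignment avoiding all bad events. An event $A$ that shares variables with at most $h$ bad events holds in the output with probability at most $(1-x)^{-h}\Pr[A]$.

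**(T3)** [19]. Given a digraph and vertex sets $S,T$ of size at most $r$, one can find in randomized polynomial time a set of $O(r^3)$ vertices that contains a minimum $(A,B)$ vertex cut for every $A\subseteq S$ and $B\subseteq T$. The cuts may meet $A$ and $B$.

**(T4)** [12]. Suppose every cut of an undirected graph has capacity at least $\psi\le1$ times the smaller number of terminals on its two sides. One can efficiently partition the terminals into groups of size at most $\mathrm{polylog}(n)/\psi$ with the following property. Any set of terminal pairs that uses each group at most once can be connected integrally with congestion $O(1)$, in randomized polynomial time.

**(T5)** [4]. There is a constant $\gamma_2$ such that unit demands that are fractionally routable in an undirected graph with congestion at most $(\log n)^{-\gamma_2}$ can all be routed integrally with congestion $O(1)$, in randomized polynomial time.

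The next two lemmas are proved in the Appendix. A *test* is a pair $(e,F)$, where $F$ is a set of paths that all contain the edge $e$.

**Lemma 4.1:** Let $\mathcal P$ be a family of $N\ge2$ shortest paths in an undirected graph with positive edge lengths, and let $N_e$ of them contain $e$. Given $\lambda\in(0,1]$ and $\sigma\ge1$, one can compute $\exp(O(\log^2N))$ tests with the following property. Suppose $I\subseteq\mathcal P$ satisfies $|I\cap F|\le\lambda|F|+\sigma$ for every test $(e,F)$. Then one can join the two ends of each path of $I$ by a walk in the union of $\mathcal P$, with total load at most $\lambda N_e+O(\sigma\log N)$ on each edge $e$. The bound on the number of tests does not depend on $\lambda$ or $\sigma$. Both computations take randomized time polynomial in $N$, $\sigma$ and the input size.

For capacities $u$ and a vertex set $Y$, let $u(Y)$ be the capacity of the edges leaving $Y$.

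**Lemma 4.2:** There is an absolute constant $\gamma$ for which the following holds with $\Lambda=L^\gamma$. Let a connected undirected graph have positive integer capacities $u$, and let $(W_i,W_i')$ be pairs of vertex sets of size $\Lambda$. The whole instance has size $(mL)^{O(1)}$. Let $\nu(v)$ count the sets, with multiplicity, that contain $v$. Assume:

1. $L^4u(Y)\ge\min\{\nu(Y),\nu(V\setminus Y),\Lambda\}$ for every $Y\subseteq V$.
2. The demand obtained by spreading one unit uniformly over $W_i\times W_i'$, for every $i$, is fractionally routable with congestion $L^{12}/\Lambda$.

Then in randomized polynomial time one can find, for every $i$, a walk from a vertex of $W_i$ to a vertex of $W_i'$, with total load $O(u_e)$ on each edge $e$.

### B. Candidates and clusters

Among routings with loads at most $f_e$, take one of minimum total load. By complementary slackness, all its paths are shortest paths for lengths $1+y_e$, where $y_e\ge0$ are the dual variables.

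For each demand, draw $L$ *candidates* independently from its flow. Repeated paths count as distinct candidates. If $n_e$ candidates contain $e$, then with high probability

$$n_e/L\le(1+\varepsilon)f_e+1\quad\text{for all }e. \tag{2}$$

Delete the edges with $n_e=0$ and set $u_e=\lceil\varepsilon n_e/L\rceil$. Thus $n_e\le L^2u_e$.

Let each demand put weight 1 on each of its ends. Compute a tree (T1), with capacities $u$, for every connected component. While some tree edge of capacity at most $\Lambda$ has weight more than $\Lambda^2$ on both sides, delete the edges of its cut and recompute the components and trees.

Each such step splits a component into two sides of weight more than $\Lambda^2$, so there are at most $2K/\Lambda^2$ steps. Each step breaks at most $L^2\Lambda$ candidates. Hence at most $2KL^2/\Lambda\le K/L$ demands have a broken candidate. We route each of these evenly on its $L$ candidates, which uses at most $K$ paths.

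Every other demand has all its candidates in one component, and will receive a single path. Fix a component with vertex set $V$. From now on, "candidate" refers only to these remaining demands. Let $n_e'$ of their candidates contain $e$.

Root the tree at a centroid, so that at most half the weight lies below any edge. Identify a tree edge with the set $S$ of leaves below it. The maximal such sets with $u(S)\le\Lambda$ are the *small clusters*. Each has weight at most $\Lambda^2$. Every remaining vertex is a cluster by itself. A tree edge is *narrow* if its set lies in a small cluster, and *wide* otherwise. Wide edges have $u(S)>\Lambda$.

A *crossing edge* is a graph edge between two clusters. A *visit* is a maximal subpath of a candidate inside one cluster. A small cluster has at most $L\Lambda^2+L^2\Lambda=L^{O(1)}$ visits, and they are shortest paths.

Apply Lemma 4.1 to the visits of each small cluster, with $\lambda=(1+4\varepsilon)/L$ and additive term $2\sigma$. The integer $\sigma\le L^2$ is fixed below. For every crossing edge $e$, add the test consisting of all candidates through $e$. We regard each test as a set of candidates, since a candidate has at most one visit through a given edge.

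### C. Windows and blocks

Direct each candidate from its source to its sink, and list the tails of its crossing edges in order. Cut the list into consecutive groups of $\Lambda^3$, ignoring the remainder. From each group choose $\Lambda$ vertices, called a *window*, so that

$$\text{each small cluster contains at most one chosen vertex, counted over all windows.} \tag{3}$$

This is possible by integrality of bipartite $b$-matching. Indeed, give each tail the value $1/\Lambda^2$. A small cluster contains at most $L^2\Lambda$ tails, so it receives at most 1.

Let $W_1,W_2,\dots$ be the windows of a candidate $P$. *Gap* $g$ of $P$ is the pair $(W_g,W_{g+1})$. An edge $e$ of $P$ is *inner* if some window lies entirely before $e$ and some window lies entirely after it. Otherwise $e$ is *outer*.

For inner $e$, let $W_a$ be the last window entirely before it and $W_b$ the first entirely after it. Then $b-a\le2$. We say that $e$ *needs* gaps $a,\dots,b-1$ of $P$. Its *span* is the subpath of $P$ from the first vertex of $W_a$ to the last vertex of $W_b$.

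Split each test $(e,F)$ into the candidates for which $e$ is inner and those for which it is outer. Split each part into *blocks* of size $L^4$, allowing one smaller block. A block keeps the edge $e$ of its test, and is called inner or outer accordingly. The *quota* of a block $B$ is

$$\theta(B)=(1+\varepsilon)^2|B|/L+\sigma .$$

The quotas of the blocks of $F$ sum to at most

$$(1+\varepsilon)^2|F|/L+\sigma\big(|F|/L^4+2\big)\le\lambda|F|+2\sigma. \tag{4}$$

An inner block is *near* a wide edge $S$ if the span of its edge, on one of its candidates, has vertices both inside and outside $S$.

The outer edges of a candidate lie within $O(\Lambda^3)$ visits and crossing edges. So do the edges whose spans contain any fixed edge of the candidate. A candidate belongs to $\exp(O(\log^2L))$ blocks within each visit, and to one at each crossing edge. Also, candidates cross the cut of $S$ at most $L^2u(S)$ times. Hence there is a number $H=\exp(O(\log^2L))$, with $H\ge\Lambda$ and independent of $\sigma$, such that:

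- each demand has candidates in at most $H$ outer blocks;
- at most $Hu(S)$ inner blocks are near any wide edge $S$.

Set $\sigma=\lceil3\varepsilon^{-1}\log H\rceil=O(\varepsilon^{-1}\log^2L)$. Then $\sigma\le L^2$ and $\pi:=(1+\varepsilon)^{-\sigma}\le H^{-3}$.

### D. Choosing one candidate per demand

**Lemma 4.3:** With high probability, one can choose one candidate per demand so that:

1. No outer block $B$ has more than $\theta(B)$ chosen candidates.
2. Let $S$ be wide. If $B_1,\dots,B_t$ are distinct blocks near $S$ and contain pairwise disjoint sets $X_i\subseteq B_i$ of chosen candidates with $|X_i|>\theta(B_i)$, then $t<Lu(S)/\Lambda$.

*Proof:* We use factorial moments, as in [20], to bound disjoint occurrences, as in [21]. Put $\rho=(1+\varepsilon)/L$. Suppose a random choice contains each set $A$ of candidates with probability at most $\rho^{|A|}$.

Fix blocks $B_1,\dots,B_t$. Count the sequences of $\sigma t$ distinct chosen candidates that take $\sigma$ from $B_1$, then $\sigma$ from $B_2$, and so on. The expected count is at most $\prod_i(\rho|B_i|)^\sigma$. If sets $X_i$ as in the statement exist, the count is at least $\prod_i((1+\varepsilon)\rho|B_i|)^\sigma$. So they exist with probability at most $\pi^t$.

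In particular, under independent uniform choices an outer block exceeds its quota with probability at most $\pi$. Each such event shares demands with at most $L^4H$ others. Apply (T2) with $x=2\pi$. Its hypothesis holds because $(1-x)^{L^4H}\ge1/2$. The output satisfies part 1, and contains any set $A$ with probability at most $L^{-|A|}(1-x)^{-H|A|}\le\rho^{|A|}$.

For wide $S$, take $t=\lceil Lu(S)/\Lambda\rceil\ge L$. Part 2 fails for $S$ with probability at most

$$\binom{Hu(S)}{t}\pi^t\le(3H\Lambda\pi)^t\le2^{-L}.$$

A union bound over $S$ finishes the proof. ∎

### E. Choosing the jumps

We now remove gaps from chosen candidates. A chosen candidate is *live* in an inner block if some gap needed by the block's edge has not been removed from it. An inner block is *overloaded* if its number of live candidates exceeds its quota. At the end, each maximal run $g,\dots,g'$ of removed gaps on a candidate defines a *jump* $(W_g,W_{g'+1})$.

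For windows $W,W'$, let $\mathrm{sep}_S(W,W')$ be the probability that $S$ separates two independent uniform vertices, one from each. This function satisfies the triangle inequality. Its sum over all tree edges is an expected tree distance, so it is at most $L$.

**Lemma 4.4:** Gaps can be removed in polynomial time so that no inner block is overloaded and, for every wide $S$, the sum of $\mathrm{sep}_S$ over all jumps is at most $4L^7u(S)/\Lambda$.

*Proof:* A *move* removes gaps $g,\dots,g'$ from a candidate, where $g$ and $g'$ were not removed before. It adds $\mathrm{sep}_S(W_g,W_{g'+1})$ to a counter $\ell(S)$ for every wide $S$. Each earlier run is contained in the new interval or disjoint from it. At most two of the disjoint ones are adjacent and merge with it. By the triangle inequality, $\ell(S)$ always bounds the sum of $\mathrm{sep}_S$ over the current runs.

Call a wide edge *active* if an overloaded block is near it. While there are active edges, perform the following step. It serves the fullest edge first, as in the cup game of Dietz and Sleator [22].

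> Choose an active $S$ maximizing $\ell(S)/u(S)$, and an overloaded block $B$ near $S$. For each live candidate $P$ of $B$, consider all blocks near $S$ that are overloaded at the start of the step and in which $P$ is live. Let $g$ and $g'$ be the first and last unremoved gaps of $P$ that their edges need. Remove gaps $g,\dots,g'$ from $P$.

*Each $S$ is chosen fewer than $Lu(S)/\Lambda$ times.* Removal never makes a candidate live or a block overloaded. After the step, a live candidate of $B$ is therefore never again live in an overloaded block near $S$. So the blocks chosen for $S$ are distinct, and their live sets, taken at the times of choice, are disjoint. Lemma 4.3 applies.

*A step increases $\ell(S')$ only if $S'$ is active.* Suppose $S'$ is inactive, and take any overloaded block near $S$. Its spans share an edge, so their union is connected. No span crosses the cut of $S'$, so the union lies on one side of $S'$. The union has vertices on both sides of $S$, so this is the side of the tree that contains the edge $S$. That side is the same for all such blocks. Both $W_g$ and $W_{g'+1}$ lie in spans of such blocks, and hence $\mathrm{sep}_{S'}(W_g,W_{g'+1})=0$.

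A step makes at most $L^4$ moves. It adds at most $L^4$ to one counter and at most $L^5$ to all counters together. Let $U(z)$ be the total capacity of the wide edges whose final ratio $\ell(S)/u(S)$ is at least $z$. At most $LU(z)/\Lambda$ steps choose an edge whose current ratio is at least $z$.

Put $\Delta=4L^6/\Lambda$. An edge $S'$ of final ratio at least $z+\Delta$ gains at least $\Delta u(S')-L^4\ge\Delta u(S')/2$ in steps that begin with its ratio at least $z$. It is active in the steps where it gains, so the chosen edge also has ratio at least $z$. Therefore

$$\frac\Delta2\,U(z+\Delta)\le L^5\cdot\frac{L\,U(z)}{\Lambda},$$

that is, $U(z+\Delta)\le U(z)/2$. Since $U(0)<2^L$, all final ratios are below $L\Delta$.

When no edge is active, the remaining overloaded blocks are near no wide edge. For each of their live candidates, remove the needed gaps that remain. These moves add nothing to any counter. ∎

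### F. The final routing

We check that the jumps satisfy Lemma 4.2. Each window is an end of at most one jump, since runs are maximal.

For condition 1, let $x=\min\{\nu(Y),\nu(V\setminus Y),\Lambda\}$. Match $x$ occurrences of window vertices inside $Y$ with $x$ outside. In the tree this matching loads a wide edge by at most $\Lambda$, and by (3) it loads a narrow edge by at most 1. So it is routable in the graph with congestion $L^4$, and $x\le L^4u(Y)$.

For condition 2, the spread demand has tree congestion at most $4L^7/\Lambda$ on wide edges, by Lemma 4.4. It has congestion at most $1/\Lambda$ on narrow edges, by (3). Now apply (T1).

Lemma 4.2 gives a walk for every jump. In each chosen candidate, replace the subpath between the ends of this walk by the walk. Window vertices are last vertices of visits, so each visit is kept or skipped entirely. An inner edge whose needed gaps are all removed is skipped. By Lemmas 4.3 and 4.4, the number of candidates in a block that keep its edge is thus within the quota. By (4), the kept parts pass every test.

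Reroute the kept visits in each small cluster by Lemma 4.1, and shorten the resulting walks to paths. Including the demands set aside in Section IV-B, the load of $e$ is at most

$$\frac{n_e-n_e'}{L}+\lambda n_e'+O(\sigma\log L)+O(u_e)\le(1+O(\varepsilon))\frac{n_e}{L}+O(\varepsilon^{-1}\log^3L).$$

There are at most $2K$ paths. With (2), this proves Theorem 3.2. ∎

## V. Discussion

**Comparison with *SimPol*:** The new algorithm keeps the bound $k+m$. For fixed $\varepsilon$, it replaces the ratio $1+m/k$ by $O((\log\log m)^3)$ whenever the latter is smaller. It pays a factor $1+\varepsilon$ in congestion, so it does not improve [1] when the congestion must be exactly $C^*$. It is randomized, needs an undirected network, and does not treat the total bandwidth objective of [1]. Its constants are too large for practical use.

**Open Theory Problems:** For fixed $\varepsilon$, Theorems 2.1 and 3.1 place the best exponent of $\log\log m$ between 1 and 3. All three logarithms come from Lemma 4.1: two from the number of tests and one from the depth of the recursion. It would also be interesting to preserve total bandwidth, and to replace $m$ by $k$ in the ratio.

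## VI. Conclusion

In undirected networks, for every fixed $\varepsilon>0$, congestion within $1+\varepsilon$ of optimal can be achieved in randomized polynomial time with $O((\log\log m)^3)$ times the optimal number of paths. This holds for any number of demands. Under a standard complexity assumption no constant factor is possible, and the ratio is optimal up to its exponent.

## Appendix

### Proof of Lemma 4.1

**Ordering the vertices.** We first find a linear order of the vertices in which each path of $\mathcal P$ is a concatenation of $O(N^2)$ monotone subpaths. Unions of few shortest paths are known to have small pathwidth [23], [24]. Like [24], we look at the paths that run parallel to a given one.

Let $d$ denote distance. Fix $P\in\mathcal P$, and let $\varphi$ be the distance from its first vertex. For a subpath $P[a,b]$, let $\langle a,b\rangle$ be the set of vertices on shortest $a$–$b$ paths. Call $P[a,b]$ *bad for* $Q\in\mathcal P$ if two vertices $x,x'\in Q\cap\langle a,b\rangle$ have $d(x,x')\ne|\varphi(x)-\varphi(x')|$.

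Two edge-disjoint subpaths cannot both be bad for $Q$. To see this, let $x,x'$ witness the earlier one and $y,y'$ the later one. Each of $x,x'$ precedes each of $y,y'$ on some shortest path between the ends of $P$. So these four distances equal the differences of $\varphi$. If $x,x'$ were on the same side of $y$ along $Q$, then

$$d(x,x')=|d(x,y)-d(x',y)|=|\varphi(x)-\varphi(x')| .$$

Hence $y$ lies strictly between $x$ and $x'$, and so does $y'$. Now $y,y'$ are on the same side of $x$, and the same calculation gives $d(y,y')=|\varphi(y)-\varphi(y')|$, a contradiction.

Walk along $P$, extending the current subpath until the next edge would make it bad for some $Q$. Then start a new subpath at the next vertex. Each $Q$ causes at most one stop. So the vertices of $P$ are covered by at most $N+1$ subpaths $P[a,b]$ that are bad for no $Q$.

For such a subpath, let $x,x'$ be the extreme vertices of $Q$ in $\langle a,b\rangle$. Since $d(x,x')=|\varphi(x)-\varphi(x')|$, the path $Q[x,x']$ extends to a shortest $a$–$b$ path. Thus $Q$ meets $\langle a,b\rangle$ in a subpath, along which $\varphi$ is strictly monotone.

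Over all $P$ we obtain at most $N(N+1)$ such sets. List them, and assign each vertex to the first set containing it. Order the vertices by their assigned set, and then by that set's function $\varphi$. Along a path of $\mathcal P$, membership in each set changes at most twice. Between changes the path is monotone, and single edges are monotone too. This gives the order.

Cut the paths into these $O(N^3)$ monotone subpaths, called *strands*, and direct each upward. It suffices to prove the lemma for $r$ increasing strands, with $r$ in place of $N$. We use recursion on $r$. A single strand needs no test and is kept as it is.

**Constructing the tests.** For an interval $J$ of the order, the *graph of $J$* consists of the strand vertices and strand edges inside $J$. Each strand that meets it does so in a subpath.

Scan the order and cut off *epochs*. An epoch is a shortest next interval whose graph has a component, its *core*, meeting more than $0.9r$ strands. Stop after $4r$ epochs, and call the remaining vertices the *tail*. If the order runs out first, there is no tail. A *cell* is an epoch without its last vertex, or the unfinished last interval if the order ran out.

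Each component of the graph of a cell meets at most $0.9r$ strands. Recurse on the parts of the strands in each component that has an edge. This makes $O(r^2)$ recursive calls. Only $O(r^2)$ strand edges lie neither inside a cell nor inside the tail. Test each of them directly, taking $F$ to be all strands through it.

Suppose there is a tail. Call a strand *regular* if it meets the cores of at least two thirds of the first $2r$ epochs, and of at least two thirds of the last $2r$. Each core misses fewer than $0.1r$ strands. So fewer than $0.3r$ strands fail in each half, and fewer than $0.6r$ are irregular. Recurse on the tail parts of the irregular strands.

Let $\mathcal B$ be the regular strands that have an edge in the tail, and let $N^{\mathcal B}_e$ of them contain the tail edge $e$. Form a digraph with the following nodes:

- a source node at the start and a sink node at the end of the tail part of each strand of $\mathcal B$;
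- $\lfloor\lambda N_e^{\mathcal B}+\sigma\rfloor$ copies of each edge $e$ of these tail parts.

Join one node to another when the first ends at the vertex where the second begins. Apply (T3) to the sources and sinks, obtaining a set $Z$ of $O(r^3)$ nodes. For each edge with a copy in $Z$, add the test consisting of the strands of $\mathcal B$ through it.

The number of tests satisfies $T(r)\le O(r^2)\,T(0.9r)+O(r^3)$, so $T(r)=\exp(O(\log^2r))$. The calls at one recursion depth use disjoint sets of strand–edge incidences, so the running time is polynomial.

**Routing a set that passes the tests.** Keep the directly tested edges of the strands of $I$. Reroute their parts in cells, and the tail parts of the irregular ones, by recursion. It remains to route the tail parts of $I\cap\mathcal B$.

By the tests, these tail parts can be mapped to source–sink paths of the digraph that are disjoint on $Z$. So no subset of $Z$ with fewer than $|I\cap\mathcal B|$ nodes separates their sources from their sinks. By (T3) and Menger's theorem, there are $|I\cap\mathcal B|$ disjoint paths from these sources to these sinks. They give walks of load at most $\lambda N_e^{\mathcal B}+\sigma$, but they may permute the sinks.

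We apply the inverse permutation before the tail. The rerouted walk of a strand still passes through the strand's first vertex in each epoch. If two strands meet the core of an epoch, we can therefore exchange their continuations there. This uses two traversals of a path in the core.

Every permutation is a product of two involutions, and each involution consists of at most $r/2$ disjoint transpositions. Two regular strands both meet the core in at least $2r/3$ epochs of each half. So we can greedily give the transpositions of the first involution distinct epochs in the first half, and those of the second distinct epochs in the second half. Every walk now ends at its correct sink. Epochs are disjoint, so the exchanges add at most 2 to any load.

Let $A(r)$ be the largest excess of the load over $\lambda N_e$. A directly tested edge has excess at most $\sigma+2$, and an edge in a cell has at most $A(0.9r)+2$. A tail edge has at most $\sigma+A(0.6r)$, because the regular and irregular strands partition its $N_e$ strands. With $A(1)\le1$, this gives $A(r)=O(\sigma\log r)$. ∎

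### Proof of Lemma 4.2

Assume there is at least one pair, so that $\nu(V)\ge2\Lambda$. Put $\tilde u=L^4u$. For $v\in Y$, let $\omega_Y(v)$ be $\nu(v)$ plus the $\tilde u$-capacity of the edges from $v$ to $V\setminus Y$. Write $\omega(Y)=\nu(Y)+\tilde u(Y)$ for the total.

Call $R$ a *router* if $\nu(R)\ge\Lambda$ and every partition $(A,B)$ of $R$ is crossed by $u$-capacity at least $L^{-6}\min\{\omega_R(A),\omega_R(B)\}$.

**Finding routers.** We claim that a router can be found inside any set $X$ with $\nu(X)>2\tilde u(X)$. The argument is the usual well-linked decomposition [12], [14].

Let $\Omega=\nu(V)+2\sum_e\tilde u_e$ and $a=1/(4\ln\Omega)$. Start with the single part $X$. Split a part $Y$ whenever the $O(\log n)$-approximation for sparsest cut [25] finds sides of $\omega_Y$-weight $0<x\le y$ joined by $\tilde u$-capacity $z\le ax/10$. When no split is found, every cut of every part has $\tilde u$-capacity at least $L^{-2}$ times its smaller weight. This is the cut condition for a router.

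Consider the potential $\sum_Y\omega(Y)(1+a\ln\omega(Y))$. A split replaces the weight $w=x+y$ by $x+z\le0.55w$ and $y+z\le w$. The potential changes by at most $2z(1+a\ln w)-ax\ln(1/0.55)$, which is negative. Hence in the end $\sum_Y\omega(Y)\le\frac54\omega(X)$, and

$$\sum_Y\tilde u(Y)\le\tfrac14\nu(X)+\tfrac54\tilde u(X)<\nu(X).$$

So some part has $\tilde u(Y)<\nu(Y)$. Condition 1 and $\nu(V)\ge2\Lambda$ force $\nu(Y)\ge\Lambda$. This part is a router.

Starting with $X=V$, repeatedly find such a set $X$ disjoint from all routers so far, and add a router inside it. Finding $X$ is a minimum cut computation. When none exists, the max-flow min-cut theorem lets every vertex $v$ send $\nu(v)$ units to the routers with loads at most $2\tilde u_e$. Stop each flow path at its first router vertex. A vertex $v$ of a router $R$ then holds at most $2\omega_R(v)$ units, including its own.

**Hubs and links.** In each router $R$, attach $\omega_R(v)$ pendant terminals to each vertex $v$, and apply (T4) to the subgraph induced by $R$ and these terminals. The groups have size at most $L^{\gamma_1}$, for an integer $\gamma_1$ independent of $\gamma$. Choose one terminal per group and call it a *port*, located at its vertex $v$. There are at least $\omega(R)/L^{\gamma_1}$ ports.

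Add a new vertex, the *hub* of $R$, with a unit-capacity edge for each port. Call the graph with all hubs added $G^+$. By (T4) and edge coloring, any set of port pairs of $R$ that uses each port $O(1)$ times can be connected inside $R$ with congestion $O(1)$.

Send the flow held in $R$ evenly to its ports, and on to the hub. Each port receives at most $2L^{\gamma_1}$. The net amount that must cross a partition of $R$ is at most $2L^{\gamma_1}$ times its smaller weight. So congestion $2L^{\gamma_1+6}$ suffices inside $R$. Thus every member of every set $W_i,W_i'$ can simultaneously send one unit to the hubs with congestion at most $\Gamma=L^{\gamma_1+7}$.

Divide this flow by $\Gamma$ and use integrality of single-commodity flow. We obtain $\Lambda/\Gamma$ distinct members of each set, each with a path to a hub. We call these paths *links*. Together they have congestion at most 1 in $G^+$.

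**Hubs are highly connected.** Every cut $Y$ of $G^+$ that separates two hubs has capacity $x\ge\Lambda/\Gamma$. Suppose not, and let the hub of $R$ lie in $Y$. At most $x$ ports of $R$ lie outside $Y$, so

$$\omega_R(R\cap Y)\ge\Lambda/L^{\gamma_1}-x>L^6x .$$

The router condition gives $\omega_R(R\setminus Y)\le L^6x\le\Lambda/2$. Hence $\nu(Y)\ge\Lambda/2$. The other hub gives the same bound for the complement of $Y$. Condition 1 now yields $L^4x\ge\Lambda/2$, a contradiction.

**Connecting the hubs.** Independently choose a uniform link for each set. Let $z_i,z_i'$ be the hubs reached from $W_i,W_i'$.

If a cut of capacity $x$ separates $z_i$ from $z_i'$, then it cuts one of the two links or separates their starting vertices. The expected number of chosen links that it cuts is at most $\Gamma x/\Lambda$. The law of the pair of starting vertices is at most $\Gamma^2$ times the uniform law on $W_i\times W_i'$. By condition 2, the expected number of separated hub pairs is therefore at most

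$$\Gamma x/\Lambda+\Gamma^2L^{12}x/\Lambda\le2\Gamma^2L^{12}x/\Lambda .$$

Take a tree (T1) for $G^+$. By the Chernoff bound, with high probability no tree edge carries more than twice its expected number of pairs plus $L$. A tree edge that carries any pair separates two hubs, so it has capacity at least $\Lambda/\Gamma$. The tree congestion is thus at most $5\Gamma^2L^{12}/\Lambda$, and the pairs are fractionally routable in $G^+$ with congestion $5\Gamma^2L^{16}/\Lambda$.

Choose an integer $\gamma\ge2(\gamma_1+7)+17+\gamma_2$. This congestion is then at most $L^{-\gamma_2}$, so (T5) connects all pairs $z_i,z_i'$ with congestion $O(1)$. Adding the chosen links gives walks from $W_i$ to $W_i'$ in $G^+$ with congestion $O(1)$.

Each passage through a hub enters by one port and leaves by one port, and each port is used $O(1)$ times. Replace these passages by paths inside the routers. The routers are disjoint, so the resulting walks lie in the original graph and have load $O(u_e)$. ∎
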